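# Asymptotically Tight SETH Lower Bounds for Pricing under Finite Mixtures of Logit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a mixture of $T$ logit segments with segment-independent price sensitivities, the best known approximation scheme for pricing takes time $\varepsilon^{-T}$ times a polynomial whose degree does not depend on $T$. We determine, to leading order in $T$, how far the exponent in such a bound can be lowered, assuming the Strong Exponential Time Hypothesis (SETH). For large $T$, it cannot be lowered to $(1-\delta)T$, even without price constraints and with a single price sensitivity. More precisely, the exponent is governed by *consumer surplus*. Suppose that optimal prices leave each segment a surplus of at most $\varepsilon^{-\gamma}$ utility units, where $0<\gamma\le1$. We give an exponential cone algorithm with exponent $(1+\gamma)(T-1)/2$. Under SETH this is optimal up to $o(T)$, already for unconstrained instances with two distinct price sensitivities. With linear price constraints, SETH also excludes time $\varepsilon^{-\chi}m^{C}$ on $m$ products whenever $\chi+C<T-1$.

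**Notation:** Vectors are in boldface and $[n]=\{1,\dots,n\}$. Tolerances $\varepsilon$ are reciprocals of integers. We write $\varphi(v)=e^v-1-v$. Auxiliary symbols in Sections 3–5 are local to their section and its proofs.

## 1 Introduction

### 1.1 Motivation

A firm that prices against a finite mixture of logit (FMNL) model must decide how many customer segments to use and how accurately to optimize. The two decisions interact. For $T$ segments, $m$ products and $O(m)$ linear price constraints, the branch-and-bound (B&B) algorithm of Pham and Mai (2026) has complexity

$$O\big(\varepsilon^{-T}m^{3.5}\log(1/\varepsilon)\big).\tag{1}$$

Each new segment therefore multiplies the bound by $1/\varepsilon$.

There are reasons to suspect that this factor is too large. The revenue function is smooth, and second-order approximations often replace $1/\varepsilon$ by $1/\sqrt\varepsilon$. Pham and Mai also report that their algorithm scales far better in experiments than in theory. We ask whether the factor belongs to the algorithm or to the problem, and which feature of demand causes it.

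### 1.2 Technical Contributions

We work in the model of Pham and Mai, where price sensitivities may depend on the product but not on the segment. All our lower bounds assume SETH. The first two concern algorithms that, like (1), are polynomial in the instance size with a degree independent of $T$.

- *The exponent $T$ is asymptotically optimal.* For every $\delta>0$, no such algorithm has accuracy factor $\varepsilon^{-(1-\delta)T}$, even when prices are unconstrained and all sensitivities equal one. This holds for each sufficiently large fixed $T$, and also for each sufficiently small fixed $\varepsilon$ (Theorem 3).

- *A sharp trade-off with consumer surplus.* If optimal prices leave each segment a surplus of at most $\Lambda$ utility units, the cost per segment can be reduced to $O(\min\{1/\varepsilon,\sqrt{\Lambda/\varepsilon}\})$ (Theorem 1). For every rational $\gamma\in(0,1]$ and $\Lambda=\varepsilon^{-\gamma}$, the resulting exponent is optimal up to $o(T)$. The hard instances are unconstrained and have two distinct sensitivities (Theorem 2).

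- *A bound for small $T$.* With linear price constraints and any fixed $T\ge3$, a running time $\varepsilon^{-\chi}m^C$ requires $\chi+C\ge T-1$ (Theorem 4). If the factor $m^{3.5}$ in (1) is kept, the exponent $T$ can thus be lowered by at most $4.5$.

### 1.3 Literature Review

Hanson and Martin (1996) showed that logit revenue need not be concave in prices. Li et al. (2019) showed that concavity in market shares, which rescues the single-segment problem, fails for mixtures. Van de Geer and den Boer (2022) gave an approximation scheme for unconstrained FMNL pricing whose degree in $m$ grows with $T$. The closest work is Pham and Mai (2026), who allow constraints and obtain (1). Our algorithm uses their change of variables and their convex description of the feasible set.

Known hardness results concern neighboring problems. Zhu, He and Tawarmalani (2026) prove NP-hardness for two segments when prices lie on a finite ladder. Désir, Goyal and Zhang (2022) prove inapproximability for mixed logit assortment optimization with many segments. Guruswami et al. (2005) and Chalermsook, Laekhanukit and Nanongkai (2013) do so for pricing against many deterministic buyers. We know of no earlier lower bound on the accuracy exponent of continuous FMNL pricing.

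Several of our tools are standard. Grid-based schemes for sums of ratios appear in Depetrini and Locatelli (2011) and Mittal and Schulz (2013). Grids of spacing $\sqrt\varepsilon$ appear in Vavasis (1992). Parametrized convex inner approximations underlie the local methods of Beck, Ben-Tal and Tetruashvili (2010) and Shen and Yu (2018). Our reductions split the variables of a formula into blocks, as in Williams (2005) and Pătraşcu and Williams (2010), and use the greedy codes of Gilbert (1952).

### 1.4 Managerial Insights

First, removing pricing rules does not remove the worst-case cost of segmentation. Cannibalization between segments already produces it.

Second, the number of segments is an incomplete measure of difficulty. When customers retain little surplus relative to the noise in their choices, about twice as many segments fit within the same worst-case budget, in the limit of high accuracy. These are worst-case statements, and they are consistent with fast solution of typical instances.

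**Paper Outline:** Section 2 states the model. Section 3 gives the algorithm. Sections 4 and 5 give the lower bounds without and with constraints. Section 6 concludes, and the appendix contains the proofs.

## 2 Problem Formulations

### 2.1 Model Setup

Segment $t\in[T]$ has weight $d_t>0$, with $\sum_td_t=1$. Product $i\in[m]$ has sensitivity $b_i>0$, and its *attraction* for segment $t$ is $e^{a_{ti}-b_ip_i}$. Define

$$y_t=\sum_ip_ie^{a_{ti}-b_ip_i},\qquad z_t=1+\sum_ie^{a_{ti}-b_ip_i},\qquad P_t(i)=\frac{e^{a_{ti}-b_ip_i}}{z_t}.$$

Segment $t$ yields revenue $\theta_t=y_t/z_t$, and total revenue is $R(\mathbf p)=\sum_td_t\theta_t$. The quantity $\ln z_t$ is the consumer surplus of segment $t$, in utility units.

### 2.2 Price Optimization Problem

The feasible set $\mathcal P$ is nonempty and is defined by

$$0\le L_i\le p_i\le U_i\quad(i\in[m]),\qquad \sum_i\alpha_{ki}p_i\le\beta_k\quad(k\in[K]),$$

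with all $\alpha_{ki}\ge0$. When all $b_i$ are equal, pairwise constraints $p_i\le p_j+r_{ij}$ are also allowed. An instance is *unconstrained* if $\mathcal P=[0,U]^m$ and the maximum of $R$ over all nonnegative prices is attained, and only in the interior of this box.

Let $R^*=\max_{\mathcal P}R$. A feasible $\mathbf p$ is *$\varepsilon$-optimal* if $R(\mathbf p)\ge(1-\varepsilon)R^*$. This agrees with an additive tolerance, up to a factor of two, when the currency unit makes $R^*\in[1,2]$.

All data are rational. The *size* $M$ of an instance is its bit length plus $\lceil\max|a_{ti}|+\max b_iU_i\rceil$. Counting utilities in unary makes attractions computable in polynomial time, and it strengthens the lower bounds.

A number $\Lambda\ge1$ is a *surplus bound* if some optimal $\mathbf p^*$ has $\ln z_t(\mathbf p^*)\le\Lambda$ for all $t$. The number $2M$ is always a surplus bound.

SETH (Impagliazzo and Paturi, 2001) states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$. All algorithms and reductions below are deterministic.

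## 3 A Surplus-Sensitive Approximation Scheme

We first give the upper bound that our lower bounds will match.

### 3.1 Convex Inner Approximations

Following Pham and Mai, put $u_i=e^{-b_ip_i}$. The image $\mathcal U$ of $\mathcal P$ is convex, each $z_t$ is affine in $\mathbf u$, and each $y_t$ is concave in $\mathbf u$.

Fix $\sigma>0$, a vector $\mathbf c>0$ and a revenue target $\bar R$. Consider the following system in $\mathbf u\in\mathcal U$, $\mathbf v>0$ and $\kappa>0$:

$$z_t\ln\frac{z_t}{\kappa c_t}+v_t-z_t\le\sigma d_ty_t\quad(t\in[T]),\qquad\sum_t\kappa\ln\frac{\kappa c_t}{v_t}+\sigma\bar R\kappa\le0.\tag{2}$$

The function $x\ln(x/x')$ is jointly convex, so (2) is a convex system, representable with exponential cones.

**Proposition 1.** *Every solution of (2) gives prices with revenue at least $\bar R$.*

A McCormick relaxation is accurate on a small box in the $(\theta_t,z_t)$-plane. System (2) is accurate along an entire strip on which $\ln z_t-\sigma d_t\theta_t$ is nearly constant. Few strips are needed, and the free variable $\kappa$ saves one more dimension.

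**Proposition 2.** *Let $\Lambda$ be a surplus bound, and suppose that $0<W\le R^*\le2W$. Put $\sigma=T\Lambda/W$, $\Gamma=\min\{1/\varepsilon,\sqrt{\Lambda/\varepsilon}\}$ and*

$$\mathcal K=\Big\{\mathbf k\in\mathbb Z^T:\ \min_tk_t=0,\ \sum_tk_t\le4T\Gamma\Big\}.$$

*Then $|\mathcal K|\le T(25\Gamma)^{T-1}$. For some $\mathbf k\in\mathcal K$, system (2) with $c_t=e^{-k_t\Lambda/\Gamma}$ is solvable for every $\bar R\le R^*-\varepsilon W$, with $v_t,\kappa\in[e^{-3\Lambda},e^{3\Lambda}]$.*

### 3.2 Complexity Analysis

The algorithm enumerates $W$ and $\mathbf k$ and bisects on $\bar R$.

**Theorem 1.** *Given an instance and an integer surplus bound $\Lambda$, an $\varepsilon$-optimal price vector can be computed in time*

$$\Big(75\min\big\{1/\varepsilon,\sqrt{\Lambda/\varepsilon}\big\}\Big)^{T-1}\cdot\operatorname{poly}\big(M,\log(1/\varepsilon)\big),$$

*where the polynomial does not depend on $T$.*

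**Remark 1 (Comparison to the B&B bound).** The constant in (1) depends on the instance through the initial ranges of $\theta_t$ and $z_t$. Theorem 1 has no such constant and counts bit operations. We have not optimized its polynomial factor.

## 4 Lower Bounds for Unconstrained Pricing

We now encode satisfiability in the utilities alone.

### 4.1 The Pricing Instance

Take a $q$-CNF formula on $N$ variables. Add dummy variables and split the variables into $g>q$ blocks of $\nu=\lceil N/g\rceil$ each. For every set $S$ of $q$ blocks, form a *table*. Its *rows* $\rho=(\rho_h)_{h\in S}$ are the assignments to these blocks that satisfy every clause lying within them.

The formula is satisfiable exactly when one row can be chosen from each table so that the choices agree on shared blocks. We may assume that no table is empty. Put

$$H=\binom gq,\qquad H'=\binom{g-1}{q-1},\qquad D=4H+1,\qquad G=900qDH.$$

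Each block assignment $\xi\in\{0,1\}^\nu$ will receive a codeword $\mathbf c(\xi)\in[n]^\ell$. The instance has two kinds of segments and two kinds of products.

- For each $h\in[g]$ and $s\in[\ell]$ there is a *digit segment* $(h,s)$ of weight $1/(g\ell D)$. It has a *private product*, with sensitivity $1$ and intercept $2V$.
- For each table $S$ there is a *table segment* of weight $4/D$.
- For each row $\rho$ of $S$ there is a *row product* $(S,\rho)$ with sensitivity $b$. Its intercept is $bV$ for segment $S$, and $bV+\lambda+\tau c_s(\rho_h)$ for each digit segment $(h,s)$ with $h\in S$.

All other intercepts equal $-A$, and we call those products *irrelevant* to the segment. The feasible set is $[0,3V]^m$.

The number $m$ of products is determined by the tables and $\ell$. Given $\varepsilon$ and $\gamma$, set

$$n=\Big\lfloor\frac{\varepsilon^{-(1+\gamma)/2}}{24G}\Big\rfloor,\qquad\lambda=\lceil3\log_2n\rceil,\qquad A=\lambda+\lceil\log_2(m+1)\rceil,$$

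$$V=\lceil\tau n\rceil+3\lambda,\qquad\eta=\min\{\tau,\tau^2\}/G.$$

We use two choices of $\tau$ and $b$.

- *Variant I:* $\tau=1/\lceil\varepsilon^{-(1-\gamma)/2}\rceil$ and $b=\lceil(V+m)/\eta\rceil$.
- *Variant II:* $\gamma=1$, $\tau=2GA$ and $b=1$.

Below, "$\varepsilon$ is small" means that it is less than a threshold depending only on $q$, $g$ and $\gamma$.

Table segments are heavy, so the seller must offer each of them a row product at a price near $V$. These products tempt the digit segments away from their more expensive private products. The damage grows roughly like the logarithm of the total temptation. The logarithm of an average exceeds the average of the logarithms unless all terms are equal. The seller therefore does best when all tables containing a block use the same codeword for it.

### 4.2 Codewords of Equal Value

We need every codeword to be equally profitable. A digit segment facing row products of price $V$ and total attraction $e^\zeta$, with no outside option, yields at best

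$$F(\zeta)=\max_{p\in\mathbb R}\frac{pe^{2V-p}+Ve^\zeta}{e^{2V-p}+e^\zeta}.$$

Since $\max_p(p-\theta)e^{2V-p}=e^{2V-\theta-1}$, the maximizer is $p=F(\zeta)+1$, and

$$F(\zeta)=V+w,\qquad\text{where } w>0 \text{ solves } w+\ln w=V-1-\zeta.\tag{3}$$

Thus $F'=-w/(1+w)$, so $F$ is convex and decreasing. Moreover,

$$V+1\le F(\zeta)\le2V-1\quad\text{and}\quad F'(\zeta)\le-\tfrac12\qquad\text{for }0\le\zeta\le V-2.\tag{4}$$

For $\mathbf c\in[n]^\ell$ and $x\in[0,\lambda]$, define

$$\Phi_{\mathbf c}(x)=\frac1\ell\sum_{s=1}^\ell F(x+\lambda+\ln H'+\tau c_s)+\frac{4HV}{1+e^{-x}}.$$

Here $x$ stands for the log-attraction that each table offers to its own segment. We do not need to locate the maximizer of $\Phi_{\mathbf c}$. By the pigeonhole principle, many vectors $\mathbf c$ share both an approximate maximizer and an approximate maximum.

**Proposition 3.** *Suppose that $\varepsilon$ is small and*

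$$n^{\ell-7}16^{-\ell}\ge2^\nu.\tag{5}$$

*In time polynomial in $n^\ell$ and $V$, one can compute codewords $\mathbf c(\xi)$ and rationals $\Phi^*$ and $x^*\in[0,\lambda]$ with the following properties.*

1. *All codewords have the same coordinate sum.*
2. *$\|\mathbf c(\xi)-\mathbf c(\xi')\|_1\ge\ell$ whenever $\xi\ne\xi'$.*
3. *Every codeword $\mathbf c$ satisfies $\Phi_{\mathbf c}(x^*)\ge\Phi^*-\eta$ and $\max_{[0,\lambda]}\Phi_{\mathbf c}\le\Phi^*+\eta$.*

With these codewords, revenue separates satisfiable from unsatisfiable formulas.

**Proposition 4.** *Under the hypotheses of Proposition 3, the following hold in both variants.*

1. *The instance is unconstrained.*
2. *If the formula is satisfiable, every $\varepsilon$-optimal $\mathbf p$ has $R(\mathbf p)\ge\Phi^*/D-4\eta$. In Variant I, it also has $\ln z_t(\mathbf p)\le\varepsilon^{-\gamma}$ for all $t$.*
3. *If some $\mathbf p\ge0$ has $R(\mathbf p)\ge\Phi^*/D-5\eta$, the formula is satisfiable.*

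### 4.3 Complexity Discussion

Each digit segment stores about $\log_2n\approx\frac{1+\gamma}2\log_2(1/\varepsilon)$ bits of the assignment. The number of table segments is constant. This gives our main results.

**Theorem 2 (Lower bound at each surplus level).** *Assume SETH. Fix a rational $\gamma\in(0,1]$, $\delta\in(0,1)$ and $C\ge1$. There are $T_0$ and $\varepsilon_0>0$ such that no algorithm finds $\varepsilon$-optimal prices in time*

$$O\big(\varepsilon^{-(1-\delta)(1+\gamma)T/2}\,M^C\big)$$

*on all unconstrained instances with two distinct sensitivities and surplus bound $\varepsilon^{-\gamma}$. This holds in each of two regimes:*

*(a) $T\ge T_0$ is fixed and $\varepsilon$ is part of the input;*

*(b) $\varepsilon\le\varepsilon_0$ is fixed and $T$ is part of the input.*

**Theorem 3 (A single price sensitivity).** *Assume SETH. Fix $\delta\in(0,1)$ and $C\ge1$. There are $T_0$ and $\varepsilon_0>0$ such that, in either regime, no algorithm finds $\varepsilon$-optimal prices in time $O(\varepsilon^{-(1-\delta)T}M^C)$ on all unconstrained instances with $b_i=1$ for every $i$.*

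On these two classes, Theorem 1 gives the exponents $(1+\gamma)(T-1)/2$ and $T-1$. Both lower bounds are therefore tight up to $o(T)$.

**Remark 2 (Scope).** The degree $C$ is fixed before $T$. The theorems do not exclude a better dependence on $\varepsilon$ bought with a factor $M^{\Theta(T)}$. They do exclude time $(\log(1/\varepsilon))^TM^{O(1)}$. Hence the polylogarithmic node count that Pham and Mai describe for favorable instances cannot become a worst-case guarantee, if each node takes time $M^{O(1)}$.

## 5 A Lower Bound for Constrained Pricing

The threshold $T_0$ above is not explicit. Linear constraints can check the clauses without additional segments, which gives a bound for small $T$ as well.

**Theorem 4.** *Assume SETH. Fix $T\ge3$, $\chi\ge0$ and $C\ge1$ with $\chi+C<T-1$. No algorithm finds $\varepsilon$-optimal prices in time $\varepsilon^{-\chi}m^C$ times a polynomial in the largest bit length of an input number. This holds even with $b_i=1$ for all $i$, equal segment weights, $K\le m$ and no pairwise constraints.*

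In the proof, each segment faces a ladder of products. Selling the $v$-th product requires surcharges on all cheaper ones. A nonnegative linear function of these surcharges reproduces $v$, plus a small term recording whether assignment $v$ satisfies a given clause.

## 6 Conclusion

Under SETH, and among schemes whose polynomial degree is independent of $T$, the factor $\varepsilon^{-T}$ in FMNL pricing is optimal up to $o(T)$ in the exponent. Under a surplus bound $\varepsilon^{-\gamma}$, the optimal exponent is $(1+\gamma)T/2$ to the same precision. Two questions remain open here: the exact lower-order term, and whether Theorem 2 holds for $\gamma<1$ with a single price sensitivity.

## References

Beck, A., Ben-Tal, A., Tetruashvili, L. (2010). A sequential parametric convex approximation method with applications to nonconvex truss topology design problems. *J. Global Optim.* 47.

Chalermsook, P., Laekhanukit, B., Nanongkai, D. (2013). Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. *FOCS*.

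Depetrini, D., Locatelli, M. (2011). Approximation of linear fractional-multiplicative problems. *Math. Program.* 128.

Désir, A., Goyal, V., Zhang, J. (2022). Capacitated assortment optimization: Hardness and approximation. *Oper. Res.* 70.

Gilbert, E. N. (1952). A comparison of signalling alphabets. *Bell Syst. Tech. J.* 31.

Grötschel, M., Lovász, L., Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Guruswami, V., Hartline, J., Karlin, A., Kempe, D., Kenyon, C., McSherry, F. (2005). On profit-maximizing envy-free pricing. *SODA*.

Hanson, W., Martin, K. (1996). Optimizing multinomial logit profit functions. *Management Sci.* 42.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.

Impagliazzo, R., Paturi, R. (2001). On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62.

Li, H., Webster, S., Mason, N., Kempf, K. (2019). Product-line pricing under discrete mixed multinomial logit demand. *Manuf. Serv. Oper. Manag.* 21.

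Mittal, S., Schulz, A. S. (2013). An FPTAS for optimizing a class of low-rank functions over a polytope. *Math. Program.* 141.

Pătraşcu, M., Williams, R. (2010). On the possibility of faster SAT algorithms. *SODA*.

Pham, H. G., Mai, T. (2026). Constrained pricing under finite mixtures of logit. arXiv:2602.08119.

Shen, K., Yu, W. (2018). Fractional programming for communication systems, Part I: Power control and beamforming. *IEEE Trans. Signal Process.* 66.

van de Geer, R., den Boer, A. V. (2022). Price optimization under the finite-mixture logit model. *Management Sci.* 68.

Vavasis, S. A. (1992). Approximation algorithms for indefinite quadratic programming. *Math. Program.* 57.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348.

Zhu, H., He, T., Tawarmalani, M. (2026). Optimal pricing under logit-based choice model. arXiv:2611.37009.

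# Appendix

## A Missing Proofs

We use two entropy estimates. The choice distribution of a segment has entropy at most $\ln(m+1)$. Also $-\ln P_t(i)=b_ip_i-a_{ti}+\ln z_t$, and the no-purchase probability is $1/z_t$. Hence

$$\sum_{i\in I}P_t(i)(b_ip_i-a_{ti})\le\ln(m+1)\qquad\text{for every }I\subseteq[m].\tag{6}$$

If every $b_i=1$, the same facts give

$$\theta_t\le\sum_iP_t(i)a_{ti}-\ln z_t+\ln(m+1).\tag{7}$$

### A.1 Proof of Proposition 1

We have $v_t-z_t\ge z_t\ln(v_t/z_t)$. The first inequality in (2) therefore gives $\sigma d_t\theta_t\ge\ln(v_t/(\kappa c_t))$. Sum over $t$ and apply the second inequality. ∎

### A.2 Proof of Proposition 2

For $T=1$ we have $|\mathcal K|=1$. For $T\ge2$, choosing a zero coordinate gives

$$|\mathcal K|\le T\binom{\lfloor4T\Gamma\rfloor+T-1}{T-1}\le T\big(e(8\Gamma+1)\big)^{T-1}\le T(25\Gamma)^{T-1}.$$

Evaluate all quantities at an optimum with $\ln z_t\le\Lambda$. Let $\Delta=\Lambda/\Gamma=\max\{\Lambda\varepsilon,\sqrt{\Lambda\varepsilon}\}$ and

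$$k'_t=\big\lceil(\Lambda-\ln z_t+\sigma d_t\theta_t)/\Delta\big\rceil\ge0.$$

Since $\sigma R^*\le2T\Lambda$, we have $\sum_tk'_t\le T+3T\Gamma\le4T\Gamma$. Put $k_t=k'_t-\min_sk'_s$ and $\kappa=\exp(\Lambda+\Lambda\varepsilon-\Delta\min_sk'_s)$. Then $\mathbf k\in\mathcal K$ and

$$\ln(\kappa c_t)=\ln z_t-\sigma d_t\theta_t+\Lambda\varepsilon+\zeta_t\qquad\text{for some }\zeta_t\in(-\Delta,0].$$

Set $v_t=z_te^{\zeta_t}$. The left side of the first inequality in (2) equals $z_t(\sigma d_t\theta_t-\Lambda\varepsilon+\varphi(\zeta_t))$. That inequality holds because $\varphi(\zeta_t)\le\min\{\Delta,\Delta^2\}\le\Lambda\varepsilon$. The second holds because

$$\sum_t\ln\frac{v_t}{\kappa c_t}=\sigma R^*-T\Lambda\varepsilon=\sigma(R^*-\varepsilon W).$$

The ranges of $v_t$ and $\kappa$ follow from $\Delta\le\Lambda$ and $\Delta\min_sk'_s\le4\Lambda$. ∎

### A.3 Proof of Theorem 1

We may assume that $\Lambda\le2M$.

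**(i) Two standard facts.** Consider a convex Lipschitz function on a full-dimensional rational box that can be evaluated to any precision in polynomial time. It can be minimized within $\eta$ in time polynomial in the encoding length, the logarithm of the Lipschitz constant and $\log(1/\eta)$ (Grötschel, Lovász and Schrijver, 1988, Section 4.3).

Next, a point that violates each inequality of $\mathcal P$ by at most $\eta$ lies within $2^{\operatorname{poly}(M)}\eta$ of $\mathcal P$. This is the bound of Hoffman (1952), with its constant estimated by Cramer's rule. A nearest feasible point in the maximum norm can be found by linear programming.

**(ii) The range of $W$.** If $R^*=0$, any feasible point is optimal. Otherwise some vertex of $\mathcal P$ has a coordinate of at least $2^{-\operatorname{poly}(M)}$. All choice probabilities are at least $e^{-O(M)}$, so $2^{-\operatorname{poly}(M)}\le R^*\le2^{\operatorname{poly}(M)}$. Trying $\operatorname{poly}(M)$ powers of two thus includes a $W$ with $W\le R^*\le2W$.

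**(iii) An approximate test.** Fix $W$, $\mathbf k$ and $\bar R\in[0,2W]$. Write the upper bounds and linear constraints using the convex functions $p_i=-\ln u_i/b_i$. Write the lower bounds as $u_i\le e^{-b_iL_i}$ and the pairwise constraints as $u_j\le e^{b_ir_{ij}}u_i$. After deleting redundant constraints, $|r_{ij}|\le\max_lU_l$.

Let $f$ be the largest violation among these inequalities and (2). On the box $\mathbf u\in[3^{-M},1]^m$, $v_t,\kappa\in[3^{-3\Lambda},3^{3\Lambda}]$, it is convex and $2^{\operatorname{poly}(M)}$-Lipschitz. Minimizing $f$ gives a test that accepts whenever (2) has a solution in the box. On acceptance, it returns a point with $f\le\eta$.

By the calculation in A.1, this point has revenue at least $\bar R-2^{\operatorname{poly}(M)}\eta$. Round its prices and move them to $\mathcal P$ as in (i). This costs another $2^{\operatorname{poly}(M)}\eta$, since $R$ is $2^{\operatorname{poly}(M)}$-Lipschitz on the price range concerned. With a suitable $\eta=\varepsilon2^{-\operatorname{poly}(M)}$, acceptance yields feasible prices with certified revenue $\bar R-\varepsilon W$.

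**(iv) The outer loop.** For each $(W,\mathbf k)$, bisect $[0,2W]$ down to length $\varepsilon W$, moving up on acceptance. Return the prices with the best certificate, starting from any feasible point with certificate $0$.

For the pair in Proposition 2, every rejected target exceeds $R^*-\varepsilon W$. The final lower endpoint is therefore at least $R^*-2\varepsilon W$, and the best certificate is at least $(1-3\varepsilon)R^*$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the theorem. ∎

### A.4 Proof of Proposition 3

**(i) Parameter estimates.** For small $\varepsilon$, both variants satisfy

$$10D\eta\le V\le\frac{\eta}{3\varepsilon},\qquad\frac{10D\lambda V}{\eta}\le n^3\le e^\lambda,\qquad\lambda\ge2+\ln H,\qquad b\eta\ge A.\tag{8}$$

Indeed, $V\ge\tau\ge G\eta$ in both variants.

In Variant I, $\tau n\le\varepsilon^{-\gamma}/(24G)$ and $\lambda=O(\log(1/\varepsilon))$, so $V\le\varepsilon^{-\gamma}/(12G)$. Also $\eta\ge\varepsilon^{1-\gamma}/(4G)$ and $b\eta\ge V+m\ge A$.

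In Variant II, $\eta=2A$ and $V\le2Gn\eta\le\eta/(12\varepsilon)$.

The remaining inequalities follow from $V/\eta\le1/\varepsilon$ and $n^3=\Omega(\varepsilon^{-3/2})$. None of the thresholds depends on $m$. In Variant II we also have

$$\ln(m+1)+1+\ln V\le\ln(m+1)+1+\ln(2Gn)+\ln\eta\le A+\eta/2=\eta.\tag{9}$$

**(ii) Selecting the codewords.** By (8), every argument of $F$ in $\Phi_{\mathbf c}$ lies in $[0,V-2]$. Hence $\Phi_{\mathbf c}$ is $DV$-Lipschitz and takes values in $[0,2DV]$.

For each $\mathbf c\in[n]^\ell$, evaluate $\Phi_{\mathbf c}$ on the grid of spacing $\eta/(4DV)$ in $[0,\lambda]$. Record each value as a multiple of $\eta/4$, with error at most $\eta/4$. Label $\mathbf c$ by its largest recorded value, a grid point attaining that value, and its coordinate sum.

By (8), there are at most $n^3\cdot n^3\cdot n\ell$ labels. Let $\Phi^*$ and $x^*$ come from the most frequent one. The vectors with this label satisfy properties 1 and 3.

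Choose among them greedily, deleting all vectors at $\ell_1$-distance less than $\ell$ from each choice. A step deletes at most $2^\ell\binom{2\ell}\ell\le8^\ell$ vectors. We obtain at least $n^{\ell-7}/(\ell8^\ell)\ge2^\nu$ codewords. ∎

### A.5 Proof of Proposition 4

For $\mathbf p\ge0$, put

$$u_{S\rho}=e^{-b(p_{S\rho}-V)},\qquad\mu_S=\sum_\rho u_{S\rho},\qquad Y_{hs}=\sum_{S\ni h}\sum_\rho u_{S\rho}\,e^{\lambda+\tau c_s(\rho_h)}.$$

Thus $\mu_S$ and $Y_{hs}$ are the total attractions of the relevant row products for segments $S$ and $(h,s)$. By the choice of weights,

$$DR=\frac1{g\ell}\sum_{h,s}\theta_{hs}+4\sum_S\theta_S.$$

**(i) Upper bounds on segment revenues.** We claim that

$$\theta_S\le\frac{V\mu_S}{1+\mu_S}+2\eta,\qquad\theta_{hs}\le2V+2\eta,\qquad\theta_{hs}\le F(\ln Y_{hs})+2\eta\ \text{ if }Y_{hs}\ge1.\tag{10}$$

Irrelevant products contribute at most $me^{-A}\le e^{-\lambda}\le\eta$ to the revenue of any segment. For segment $S$, (6) gives $\sum_\rho P_S(S,\rho)(p_{S\rho}-V)\le\ln(m+1)/b\le\eta$. This proves the first bound.

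Consider a digit segment in Variant I. By (6), the corresponding sum over its relevant row products is at most $(\ln(m+1)+\lambda+\tau n)/b\le\eta$. If $p$ is its private price, then

$$\theta_{hs}\le\frac{pe^{2V-p}+VY_{hs}}{1+e^{2V-p}+Y_{hs}}+2\eta.$$

The fraction is at most $F(\ln Y_{hs})$. It is also at most $2V$, because $(p-2V)e^{2V-p}\le1$.

In Variant II, all intercepts are at most $2V$, so (7) gives $\theta_{hs}\le2V-\ln(1+Y_{hs})+\ln(m+1)$. By (3), $F(\zeta)\ge2V-\zeta-1-\ln V$ for $\zeta\ge0$. Now (9) gives both bounds on $\theta_{hs}$.

**(ii) The price bounds are inactive.** We have

$$\frac{\partial R}{\partial p_i}=\sum_td_tP_t(i)\big(1-b_i(p_i-\theta_t)\big).$$

This is positive at $p_i=0$. By (10), it is negative for $p_i\ge3V$. Part 1 follows.

**(iii) Satisfiable formulas have high revenue.** Fix a satisfying assignment $(\xi_h)$. In each table, price the row that agrees with it at $V-x^*/b\ge V-\eta$, and price the other rows at $3V$. Price the private product of $(h,s)$ at $F(\zeta_{hs})+1$, where

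$$\zeta_{hs}=x^*+\lambda+\ln H'+\tau c_s(\xi_h).$$

For any segment, each irrelevant product and each row priced at $3V$ has attraction at most $e^{-A}$. For the latter, use $\lambda+\tau n-2bV\le-bV\le-A$. Together these products have attraction at most $e^{-\lambda}$.

The selected rows relevant to $(h,s)$ have total attraction $e^{\zeta_{hs}}\ge e^\lambda$. By (8), therefore,

$$\theta_{hs}\ge(F(\zeta_{hs})-\eta)(1-2e^{-\lambda})\ge F(\zeta_{hs})-2\eta,\qquad\theta_S\ge\frac V{1+e^{-x^*}}-2\eta.$$

Summing gives $DR^*\ge\frac1g\sum_h\Phi_{\mathbf c(\xi_h)}(x^*)-2D\eta\ge\Phi^*-3D\eta$. Since $\varepsilon R^*\le3V\varepsilon\le\eta$, the revenue claim in part 2 follows.

For the remaining steps, fix any $\mathbf p\ge0$ with

$$DR(\mathbf p)\ge\Phi^*-5D\eta.\tag{11}$$

**(iv) Every table segment is served.** For any codeword $\mathbf c$, we have $\Phi^*\ge\Phi_{\mathbf c}(\lambda)-\eta\ge DV-2\eta$. If some $\mu_S<1$, then (10) and (8) give

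$$DR\le2V+(4HV-2V)+2D\eta=DV-V+2D\eta\le\Phi^*-6D\eta.$$

This contradicts (11). Hence every $\mu_S\ge1$, and so every $Y_{hs}\ge1$.

**(v) Disagreement costs revenue.** Put $x_S=\min\{\ln\mu_S,\lambda\}\in[0,\lambda]$. Draw a pair $(h,S)$ uniformly subject to $h\in S$. Draw a row $\rho$ of $S$ with probability $u_{S\rho}/\mu_S$, and draw $s\in[\ell]$ uniformly. Both $h$ and $S$ have uniform marginals. Define

$$\zeta=x_S+\lambda+\ln H'+\tau c_s(\rho_h),\qquad\bar\zeta_{hs}=\ln\mathbb E[e^\zeta\mid h,s].$$

Both lie in $[0,V-2]$. Exactly $H'$ tables contain $h$, so $\bar\zeta_{hs}\le\ln Y_{hs}$. Using (10) and $Ve^{-\lambda}\le\eta$, we obtain

$$\theta_{hs}\le F(\bar\zeta_{hs})+2\eta,\qquad\theta_S\le\frac V{1+e^{-x_S}}+3\eta.\tag{12}$$

By the definition of $\bar\zeta_{hs}$,

$$\mathbb E[\bar\zeta_{hs}-\zeta\mid h,s]=\mathbb E[\varphi(\zeta-\bar\zeta_{hs})\mid h,s]\ge0.$$

The tangent inequality for $F$ at $\bar\zeta_{hs}$, together with (4), now gives

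$$F(\bar\zeta_{hs})\le\mathbb E[F(\zeta)\mid h,s]-\tfrac12\,\mathbb E[\varphi(\zeta-\bar\zeta_{hs})\mid h,s].$$

Substitute this in (12), sum over segments, and apply property 3 of the codewords:

$$DR\le\mathbb E\,\Phi_{\mathbf c(\rho_h)}(x_S)+3D\eta-\tfrac12\mathbb E\,\varphi(\zeta-\bar\zeta_{hs})\le\Phi^*+4D\eta-\tfrac12\mathbb E\,\varphi(\zeta-\bar\zeta_{hs}).\tag{13}$$

By (11), $\mathbb E\,\varphi(\zeta-\bar\zeta_{hs})\le18D\eta$.

**(vi) Extracting an assignment.** By averaging, each table $S$ has a row $\rho$ such that, for every $h\in S$,

$$\frac1\ell\sum_s\varphi(\zeta-\bar\zeta_{hs})\le18qDH\eta=\frac{\min\{\tau,\tau^2\}}{50}.$$

Choose one such row in each table.

The function $\psi(v)=\varphi(-v)$ is convex and increasing on $[0,\infty)$, and $\varphi(v)\ge\psi(|v|)$. Also $\psi(v)\ge\min\{v,v^2\}/3$, by Taylor's formula on $[0,1]$ and by convexity beyond. In particular, $\psi(\tau/4)\ge\min\{\tau,\tau^2\}/48$. Jensen's inequality therefore gives, for each chosen row and each of its blocks,

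$$\sum_s|\zeta-\bar\zeta_{hs}|<\ell\tau/4.$$

Suppose that $S$ and $S'$ both contain $h$, and that their chosen rows give it the codewords $\mathbf c$ and $\mathbf c'$. Then

$$\|\tau(\mathbf c-\mathbf c')+(x_S-x_{S'})\mathbf 1\|_1<\ell\tau/2.$$

The codewords have equal sums, so $|x_S-x_{S'}|<\tau/2$. It follows that $\|\mathbf c-\mathbf c'\|_1<\ell$, and the two rows agree on block $h$. The chosen rows thus form a satisfying assignment, which proves part 3.

**(vii) The surplus bound in Variant I.** Suppose that some $\mu_S\ge e^V$, and take $h\in S$. Then $\ln Y_{hs}\ge V$ for all $s$. By (3) and (4),

$$F(\ln Y_{hs})\le V+1/e\le F(\bar\zeta_{hs})-1/2.$$

This lowers the bound (13) by $1/(2g)$. Since $\eta\le1/G$ and $H\ge g$, we have $1/(2g)>9D\eta$, contradicting (11).

Hence all $\mu_S<e^V$, and every segment has

$$z_t\le2+e^{2V}+He^{V+\lambda+\tau n}\le e^{3V}.$$

Finally, $3V\le\varepsilon^{-\gamma}$ by A.4(i). When the formula is satisfiable, every $\varepsilon$-optimal vector satisfies (11) by step (iii). This completes part 2. ∎

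### A.6 Proofs of Theorems 2 and 3

Use Variant I for Theorem 2 and Variant II for Theorem 3. Suppose that the algorithm exists. By SETH, choose $q$ such that $q$-SAT has no $O(2^{(1-\delta/4)N})$ algorithm. The constant $g$ is specified in step (ii) and depends only on $q$, $C$ and $\delta$. We choose $T_0$ and $\varepsilon_0$ after $g$.

**(i) Choosing the parameters.** In regime (a), put $\ell=\lfloor(T-H)/g\rfloor$. Let $1/\varepsilon$ be the least integer for which (5) holds. Then $n^{\ell-7}=O(2^\nu)$, and $\varepsilon$ is small once $N$ is large. Split one segment into identical copies to obtain exactly $T$ segments. Since $\varepsilon^{-(1+\gamma)/2}\le48Gn$,

$$\varepsilon^{-(1+\gamma)T/2}=O\big(2^{NT/(g(\ell-7))}\big).$$

In regime (b), let $\ell$ be the least integer satisfying (5), and put $T=g\ell+H$. Then $(n/16)^\ell=O(2^\nu)$, so

$$\varepsilon^{-(1+\gamma)T/2}=O\big(2^{N\ln(48Gn)/\ln(n/16)}\big).$$

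The coefficient of $N$ tends to one as $T\to\infty$ in the first case, and as $\varepsilon\to0$ in the second. For suitable $T_0$ and $\varepsilon_0$, both regimes therefore give

$$\varepsilon^{-(1+\gamma)T/2}=O(2^{(1+\delta/2)N}),\qquad n^\ell=O(2^{2\nu}).$$

**(ii) Size of the instance.** We have $m\le H2^{q\nu}+g\ell$. The numerators and denominators of the data are bounded by a polynomial of absolute degree in $m$ and $n$. So there is an absolute constant $c_0\ge1$ such that $2^{c_0q\nu}\operatorname{poly}(N)$ bounds $M$, the construction time, and the time to evaluate $R$ within $\eta/3$. Take $g>5c_0Cq/\delta$. Then $M^C$ and both times are at most $2^{\delta N/5}\operatorname{poly}(N)$.

**(iii) Deciding satisfiability.** Run the algorithm, stopping it at its claimed time bound. Accept if it returns feasible prices whose computed revenue is at least $\Phi^*/D-4.5\eta$.

If the formula is satisfiable, Proposition 4 puts the instance in the required class, and we accept. If it is not, no feasible prices pass the test. The total time is

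$$2^{(1-\delta)(1+\delta/2)N+\delta N/5}\operatorname{poly}(N)=O(2^{(1-\delta/4)N}),$$

a contradiction. ∎

### A.7 Proof of Theorem 4

Fix any $q$ and take a $q$-CNF formula with $K=\operatorname{poly}(N)$ clauses. Split its variables into $T$ blocks. Identify the assignments of a block with $[n]$, where $n=2^{\lceil N/T\rceil}$.

**(i) Products.** Put $m=Tn$ and

$$\varepsilon=\frac1{5m},\qquad\eta=\frac1{2n},\qquad\lambda=\lceil\log_2(5m^2)\rceil,\qquad Q=12m\lambda.$$

Let $\omega_n=0$, $\omega_v=\omega_{v+1}+Q(n-v)$ and $B=5T(\omega_1+2\lambda)$.

Product $(t,v)$ has price $vB+x_{tv}$, with $0\le x_{tv}\le B$. Its intercept is $vB+\lambda+\omega_v$ for segment $t$ and $0$ for the others. All sensitivities are $1$ and all weights are $1/T$.

**(ii) Constraints.** For clause $k$, let $f_{kt}(v)=v$ if assignment $v$ of block $t$ makes a literal of the clause true. Otherwise let $f_{kt}(v)=v+\eta$. For fixed $k$ and $t$, define

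$$s_0=0,\qquad s_v=\frac{f_{kt}(v+1)-f_{kt}(v)}{Q(n-v)}\quad(1\le v<n).$$

These slopes are nondecreasing, because $(1+\eta)(n-v-1)\le(1-\eta)(n-v)$. Put $\alpha_{ktv}=s_v-s_{v-1}\ge0$ for $v<n$, and $\alpha_{ktn}=0$. Telescoping gives

$$\sum_{w<v}\alpha_{ktw}(\omega_w-\omega_v)=f_{kt}(v)-f_{kt}(1),\qquad\lambda\sum_{t,w}\alpha_{ktw}\le\frac{2T\lambda}Q=\frac\eta3.\tag{14}$$

For each $\sigma\in[m]$, form an instance with the constraints

$$\sum_{t,w}\alpha_{ktw}x_{tw}\le\sigma+\eta(T-1)+\zeta_k-\sum_tf_{kt}(1)\qquad(k\in[K]).\tag{15}$$

Choose $\zeta_k\in[\eta/3,\eta/2]$ so that the right side has $O(\log n)$ bits when (15) is rewritten in prices. Every other input number also has $O(\log n)$ bits, and $K\le m$ for large $N$. Discard the instance if $\mathbf x=0$ is infeasible, since its feasible set is then empty.

**(iii) A satisfying assignment gives high revenue.** Let $(v_t)$ satisfy the formula, and take $\sigma=\sum_tv_t$. Set $x_{tw}=\omega_w-\omega_{v_t}+\lambda$ for $w<v_t$, and $x_{tw}=0$ otherwise. Each clause is satisfied by some block, so (14) shows that (15) holds.

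For segment $t$, the utility of product $(t,v_t)$ exceeds that of every other alternative by at least $\lambda$. Its share is therefore at least $1-me^{-\lambda}\ge1-\varepsilon$. Hence every $\varepsilon$-optimal $\mathbf p$ for this $\sigma$ satisfies

$$TR(\mathbf p)\ge(1-2\varepsilon)\sigma B\ge\sigma B-2B/5.\tag{16}$$

**(iv) High revenue gives a satisfying assignment.** Let $\mathbf p$ be feasible and satisfy (16). Among the products $(t,v)$, let $\hat v_t$ be the largest index whose utility for segment $t$ is within $\lambda$ of their maximum. Products with a larger index have share at most $e^{-\lambda}$. By (7),

$$TR(\mathbf p)\le B\sum_t\hat v_t+Tn^2e^{-\lambda}B+T(\omega_1+2\lambda)\le B\sum_t\hat v_t+2B/5.$$

With (16) and integrality, this gives $\sum_t\hat v_t\ge\sigma$.

For $w<\hat v_t$, the choice of $\hat v_t$ gives $x_{tw}\ge\omega_w-\omega_{\hat v_t}-\lambda$. By (14) and (15), every clause $k$ has

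$$\sum_tf_{kt}(\hat v_t)\le\sigma+\eta(T-1)+\eta/2+\eta/3<\sum_t\hat v_t+\eta T.$$

So some block satisfies clause $k$, and $(\hat v_t)$ satisfies the formula.

**(v) Total time.** Run the supposed algorithm on the at most $m$ instances, and check the assignment $(\hat v_t)$ obtained from each. This decides satisfiability in time

$$n^{1+\chi+C}\operatorname{poly}(N)=2^{N(1+\chi+C)/T}\operatorname{poly}(N).$$

The coefficient $(1+\chi+C)/T$ is less than one and does not depend on $q$. This contradicts SETH. ∎
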